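# A short proof of the steady-state bound for networked epidemic models with bounded states

Claude

*Autonomous unpublished manuscript*

## Abstract

Khong and Su model a networked epidemic as a positive feedback system. They state that if the susceptible proportions converge, then at least one limit is at most $1/R_0$, where $R_0$ is the basic reproduction number. We prove this for every bounded solution with convergent susceptible proportions and initially positive disease compartments, by differentiating one linear function of the state. The original statement omits boundedness and is false without some restriction on growth. We give a counterexample and show that such a solution can violate the bound only by growing exponentially, which population proportions cannot do. The second assertion of their theorem, on endemic limits in irreducible networks, is proved with no added hypothesis. The same linear function gives their strict bound when the disease compartments start positive and die out and the susceptible proportions approach their limits from above. Examples show that the strict bound, too, needs more than its original hypotheses.

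**Key words:** positive systems, epidemic models, basic reproduction number, Perron vector

## 1 Introduction

The basic reproduction number $R_0$ of a compartmental model determines whether a disease can invade a susceptible population [11]. It also constrains the outcome of the invasion. In the simplest models with homogeneous mixing, the susceptible proportion ends at or below $1/R_0$. On a network, one expects the same of at least one subgroup.

Several bounds of this type are known. Giordano et al. [4] treat the SIDARTHE model, Almeida et al. [1] a heterogeneous SEIR model, and Thieme [10] the final size equation of a structured population. Khong and Su [6] allow general dynamics for the susceptible compartments, which brings births, deaths and loss of immunity within one framework. Their main result [6, Theorem 5] gives the bound $1/R_0$ and locates endemic limits relative to it. A strict version is stated in [6, Theorem 9].

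The argument in [6] replaces the feedback gain by its limit and transfers conclusions between the resulting linear system and the nonlinear one. It then uses a stability criterion for positive transfer functions [9], stabilisability and detectability, and the continuity and strict monotonicity of the spectral radius. This paper gives a proof that needs none of these steps. It works on a single trajectory of the nonlinear system, and its only spectral input is the existence and positivity of a Perron vector.

The statements themselves need correction. The bound in [6, Theorem 5] is false as printed, because its hypotheses admit unbounded solutions (Example 5). Under a subset of those hypotheses, we prove that the bound holds unless every admissible solution with initially positive disease compartments grows exponentially. Boundedness therefore suffices. It is weaker than the convergence of the disease compartments on which the proof in [6] relies, and it holds in every epidemic model considered there. The assertion on endemic limits is proved as printed. For the strict bound we add three hypotheses and show that none can be deleted (Example 7).

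The ingredients have precedents. Linear Lyapunov functions built from a left Perron vector are developed systematically by Shuai and van den Driessche [7]. Our proof of strictness is the argument of [1, Lemma 3.3], carried over to the present class of systems. The reduced equilibrium equation (8) below appears in Avram et al. [2, Theorem 3]. Deriving a contradiction from growth above threshold is standard in persistence theory [8], and a shift $A-\alpha I$ already occurs in [6]. The simplification comes from building that shift into the linear function while keeping the Perron vector fixed.

Section 2 collects the background facts and Section 3 describes the system. The proofs and counterexamples are in Section 4. Section 5 checks the hypotheses for epidemic models, and Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Matrix theory

For real matrices or vectors, $M\ge N$ is meant entrywise. We write $M>N$ if in addition $M\ne N$, and $M\gg N$ if the inequality is strict in every entry. The Euclidean norm is $|\cdot|$ and the spectral radius is $\rho(\cdot)$.

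A square matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. It is *irreducible* if no simultaneous permutation of its rows and columns makes it block triangular with two nonempty diagonal blocks. We use the following part of the Perron–Frobenius theorem [3, Chapter 2].

**Lemma 1.** *Let $M\ge0$ be square.*

*(i) There is a vector $w>0$ with $w^TM=\rho(M)w^T$.*

*(ii) If $M$ is irreducible, every left or right eigenvector $q>0$ of $M$ satisfies $q\gg0$.*

### 2.2 Systems theory

If $A$ is Metzler, then $A+bI\ge0$ for some $b>0$, and so $e^{At}=e^{-bt}e^{(A+bI)t}\ge0$ for $t\ge0$. If $A$ is also Hurwitz, then
$$
(\alpha I-A)^{-1}=\int_0^\infty e^{-\alpha t}e^{At}\,dt\ \ge\ 0\qquad(\alpha\ge0).\tag{1}
$$

The next two standard facts are needed only in connection with the strict bound. The first is Barbalat's lemma [5, Lemma 8.2], and the second follows from variation of constants.

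**Lemma 2.** *(i) If $g(t)$ has a finite limit as $t\to\infty$ and $\dot g$ is uniformly continuous, then $\dot g(t)\to0$.*

*(ii) Let $\dot x=Ax+d(t)$, with $A$ Hurwitz and $d$ continuous. If $d(t)\to0$, or if $|d|$ is integrable on $[0,\infty)$, then $x(t)\to0$.*

## 3 Problem formulation

With its loop closed, the feedback system of [6] reads
$$
\dot s=f(s,Cx),\qquad \dot x=Ax+U\operatorname{diag}(s)Vx,\tag{2}
$$
where $U:=BM_1$ and $V:=M_2C$. The vector $s\in\mathbb R^{n_s}$ holds the susceptible compartments and $x\in\mathbb R^n$ the disease compartments. The matrix $A$ is Metzler and Hurwitz, and $B,C,M_1,M_2>0$. The map $f$ is locally Lipschitz, and $\dot s=f(s,v)$ keeps $s$ nonnegative whenever $s(0)$ and the input $v$ are nonnegative.

A *solution* always means a solution of (2) on $[0,\infty)$ with nonnegative initial state. On each face of the nonnegative orthant, the component of the vector field belonging to the vanishing coordinate is nonnegative, so solutions remain nonnegative. It follows that $\dot x\ge-bx$, and hence
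$$
x(t)\ge e^{-bt}x(0).\tag{3}
$$
We denote by $\mathscr I$ a nonempty set of admissible nonnegative initial states.

Put
$$
H:=-VA^{-1}U\ge0,\qquad R_0:=\rho(H).
$$
In the notation of [6], $H=M_2\hat G(0)M_1$. We take $R_0>0$, so that its reciprocal is defined. Given that $s(t)\to\bar s$, the first aim is to prove
$$
\min_i\bar s_i\le\frac1{R_0}.\tag{4}
$$
The second aim, when also $x(t)\to\bar x>0$, is to prove
$$
\min_i\bar s_i<\frac1{R_0}\quad\Longleftrightarrow\quad\max_j\bar s_j>\frac1{R_0}.\tag{5}
$$
Indices realising the two inequalities in (5) are necessarily distinct. For $n_s=1$, (5) says that $\bar s=1/R_0$.

## 4 Positive feedback systems

### 4.1 Non-strict bound on equilibrium

Two assumptions enter the original statement.

**Assumption A** [6, Assumption 3]. For each $s$, the zeros of $v\mapsto f(s,v)$ are isolated.

**Assumption B** [6, Assumption 4]. Given $(s,x)\in\mathscr I$ and $z>0$, some $\tau>0$ satisfies $(s,\tau z)\in\mathscr I$.

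In [6, Theorem 5], both are imposed, $H$ is irreducible, and $s(t)$ has the same limit for all initial states in $\mathscr I$. The conclusions are (4) and, if $x(t)\to\bar x>0$, (5). We prove a result about one solution at a time, which uses neither assumption.

**Theorem 3.** *Let $(s,x)$ be a solution of (2) with $s(t)\to\bar s$.*

*(i) Suppose $x(0)\gg0$. Then (4) holds, or else there are $c,\alpha>0$ such that $|x(t)|\ge ce^{\alpha t}$ for all large $t$. In particular, (4) holds if $x$ is bounded.*

*(ii) Suppose $H$ is irreducible and $x(t)\to\bar x>0$. Then (4) and (5) hold.*

**Proof.** Take $w>0$ with $w^TH=R_0w^T$.

(i) For $\alpha\ge0$ define
$$
p_\alpha^T:=w^TV(\alpha I-A)^{-1}.\tag{6}
$$
Then $p_0^TU=R_0w^T\neq0$. Thus $w^TV\ne0$, and $p_\alpha>0$ by (1). Since $p_\alpha^TA=\alpha p_\alpha^T-w^TV$, equation (2) gives
$$
\frac{d}{dt}\,p_\alpha^Tx=\alpha\,p_\alpha^Tx+\big[p_\alpha^TU\operatorname{diag}(s)-w^T\big]Vx.\tag{7}
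$$

Suppose (4) fails. If $w_i=0$, the $i$th entry of the bracket is nonnegative. If $w_i>0$, it tends to $w_i(R_0\bar s_i-1)>0$ as $(\alpha,t)\to(0,\infty)$. So there are $\alpha>0$ and $T$ such that the bracket is nonnegative for all $t\ge T$. Therefore
$$
p_\alpha^Tx(t)\ge e^{\alpha(t-T)}\,p_\alpha^Tx(T)\qquad(t\ge T).
$$
Since $p_\alpha^Tx(T)>0$ by (3), this is the asserted growth.

(ii) By (2), $\dot x(t)$ has a limit, which is zero because $x(t)$ converges. With $q:=V\bar x$, this says that $\bar x=-A^{-1}U\operatorname{diag}(\bar s)q$. Hence $q>0$ and
$$
q=H\operatorname{diag}(\bar s)\,q.\tag{8}
$$
Multiplying by $w^T$, where $w\gg0$ by Lemma 1(ii), we obtain
$$
\sum_i w_i\,(R_0\bar s_i-1)\,q_i=0.
$$

If the numbers $R_0\bar s_i-1$ include a positive and a negative one, then (4) and (5) hold. Otherwise every term of the sum vanishes, so $q=R_0\operatorname{diag}(\bar s)q$. Applying $H$ and using (8) gives $Hq=R_0q$, whence $q\gg0$ by Lemma 1(ii). Thus $R_0\bar s_i=1$ for all $i$, and again (4) and (5) hold. ∎

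The theorem of Khong and Su follows, with the growth restriction made explicit.

**Corollary 4.** *Suppose Assumption B holds and $s(t)\to\bar s$ for every initial state in $\mathscr I$.*

*(i) The bound (4) holds unless $x$ grows exponentially along every solution from $\mathscr I$ with $x(0)\gg0$. In particular, (4) holds if the solutions from $\mathscr I$ are bounded.*

*(ii) If $H$ is irreducible and $x(t)\to\bar x>0$ along some solution from $\mathscr I$, then (4) and (5) hold.*

**Proof.** Assumption B, with $z=(1,\dots,1)^T$, supplies an initial state in $\mathscr I$ with $x(0)\gg0$. Both parts now follow from Theorem 3. ∎

The exception in part (i) does occur under the full hypotheses of [6, Theorem 5].

**Example 5.** Let $n=n_s=1$, $A=-1$, $B=4$ and $C=M_1=M_2=1$, so that $H=R_0=4$. Take $f(s,v)=1-2s+e^{-v}$ and $\mathscr I=[0,1]\times(0,\infty)$. The system is
$$
\dot s=1-2s+e^{-x},\qquad\dot x=(4s-1)x.
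$$
Assumption A holds because $f$ is injective in $v$. Assumption B and irreducibility are clear. The variable $s$ stays in $[0,1]$, so solutions exist for all $t\ge0$.

From $\dot s\ge1-2s$ we get $\liminf_{t\to\infty}s(t)\ge1/2$, and hence $x(t)\to\infty$. The first equation then gives $s(t)\to1/2>1/R_0$ for every initial state in $\mathscr I$.

The step of [6] that fails here is the first one, where convergence of $Cx(t)$ is inferred from $f(\bar s,Cx(t))\to0$ and Assumption A.

### 4.2 Strict bound on equilibrium

The strict bound is stated in [6] under a different pair of assumptions.

**Assumption C** [6, Assumption 7]. For $s\neq0$, the equation $f(s,v)=0$ forces $v=0$.

**Assumption D** [6, Assumption 8]. The conclusion of Assumption B holds for all sufficiently small $\tau>0$.

In [6, Theorem 9], both are imposed, and $\bar s$ is supposed to exist on $\mathscr I$ and to depend continuously on $x(0)$. The conclusions are $x(t)\to0$ and $\min_i\bar s_i<1/R_0$. The version below dispenses with Assumption D and with continuity. It adds that $x$ is bounded, that $x(0)\gg0$, and that $s$ approaches its limit from above.

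**Theorem 6.** *Let $(s,x)$ be a solution of (2) with $s(t)\to\bar s$.*

*(i) If Assumption C holds and $x$ is bounded, then $x(t)\to0$.*

*(ii) If $x(t)\to0$, $x(0)\gg0$, and $s(t)\ge\bar s$ for all large $t$, then $\min_i\bar s_i<1/R_0$.*

**Proof.** (i) The solution is bounded, and by (2) so is its derivative. Hence $\dot s=f(s,Cx)$ is uniformly continuous in $t$, and it tends to zero by Lemma 2(i). If $\bar s\ne0$, every limit point $\bar v$ of the bounded function $Cx(t)$ satisfies $f(\bar s,\bar v)=0$, so $Cx(t)\to0$ by Assumption C. If $\bar s=0$, then $s(t)\to0$ while $x$ is bounded. In both cases $U\operatorname{diag}(s)Vx\to0$, and Lemma 2(ii) applies.

(ii) Suppose $R_0\bar s_i\ge1$ for all $i$. For large $t$, identity (7) with $\alpha=0$ gives
$$
\frac{d}{dt}\,p_0^Tx=\sum_iw_i\,(R_0s_i-1)\,(Vx)_i\ge0.
$$
Thus $p_0^Tx$ is eventually nondecreasing. It is positive by (3), which contradicts $x(t)\to0$. ∎

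None of the three added hypotheses can be deleted.

**Example 7.** Let $n=n_s=1$, $A=-1$ and $C=M_1=M_2=1$, so that $\dot x=(Bs-1)x$ and $R_0=B$. Write $x_0=x(0)$. Each system below satisfies the hypotheses of [6, Theorem 9] and two of the three added ones.

(a) *Approach from below.* Take $B=2$, $f(s,v)=v$ and $\mathscr I=\{0\}\times(0,\frac14]$. The quantity $x-(s-\frac12)^2$ is conserved, so $\dot s=(s-\frac12)^2-(\frac14-x_0)$. Hence $s$ increases to $\bar s=\frac12-\sqrt{\frac14-x_0}$, which is continuous in $x_0$, and $x(t)\to0$. At $x_0=\frac14$ we have $\bar s=1/R_0$.

(b) *No initial infection.* Take the SIR model $B=2$, $f(s,v)=-2sv$, with $\mathscr I=\{\frac12\}\times[0,\frac12]$. Both $s$ and $x$ are nonincreasing, $x(t)\to0$ by Theorem 6(i), and $s+x-\frac12\log s$ is conserved. Since $s-\frac12\log s$ is strictly decreasing on $(0,\frac12]$ and tends to infinity at $0$, this determines $\bar s$ as a continuous function of $x_0$. At $x_0=0$ we have $\bar s=1/R_0$.

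(c) *Unbounded growth.* Take $B=4$, $f(s,v)=-sve^{-v}$ and $\mathscr I=\{1\}\times(0,\infty)$. Then $s$ decreases and $4s-\log s-e^{-x}$ is conserved, so $4s-\log s>3$ at all times. As $2+\log2<3$, the variable $s$ never reaches $\frac12$. Therefore $\dot x\ge x$ and $x(t)\to\infty$. The limit $\bar s$ is the unique root in $(\frac12,1)$ of $4\bar s-\log\bar s=4-e^{-x_0}$. It is continuous in $x_0$ and exceeds $1/R_0$.

**Remark 8.** If $H$ is irreducible, the hypothesis $x(0)\gg0$ in Theorems 3(i) and 6(ii) can be weakened to $VA^{-1}x(0)\ne0$. Indeed, $w\gg0$ and $-VA^{-1}x(0)>0$ give $p_0^Tx(0)>0$. By continuity and (3), $p_\alpha^Tx(t)>0$ for all small $\alpha\ge0$ and all $t\ge0$, which is all that the proofs use. This covers an outbreak seeded at a single node.

## 5 Application to epidemic models

In the group and networked models of [6, Sections 5 and 6], the compartments at each node are nonnegative and sum to one. Every solution is therefore bounded. Suppose that the disease is initially present, in the sense that $x(0)\gg0$ or that Remark 8 applies. Then (4) holds whenever $s(t)$ converges. This includes the SIS model and the SIRS and networked SEIR models with vital dynamics. As in [6], convergence of $s(t)$ is a hypothesis for these models.

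The SIR model and the networked SEIR and SAIR models without vital dynamics have the form
$$
\dot s=-\operatorname{diag}(s)Vx,\qquad\dot x=Ax-U\dot s.
$$
Here $s$ is nonnegative and nonincreasing, so it converges from above and $|\dot s|$ is integrable. Lemma 2(ii) gives $x(t)\to0$. If the disease is initially present, Theorem 6(ii) and Remark 8 now give $\min_i\bar s_i<1/R_0$, with no further assumption.

## 6 Conclusion

For a bounded solution with initially positive disease compartments and convergent susceptible compartments, the bound $1/R_0$ follows from identity (7) with a small $\alpha>0$. The case $\alpha=0$ gives the strict bound when the disease dies out and the susceptible compartments converge from above. The same Perron vector locates the endemic limits of irreducible networks. The hypotheses added to [6] cannot simply be omitted, and they hold in the corresponding epidemic models once the disease is present. The argument does not establish convergence in models with vital dynamics, which requires information about $f$.
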